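# The Law of the Limit of a Randomized Primal-Dual Algorithm, with Applications to Parallel MRI

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stochastic Primal-Dual Hybrid Gradient (SPDHG) converges almost surely on convex problems, also when they have many solutions. We ask how the solution it selects is distributed. For piecewise linear-quadratic problems the primal limit has a purely atomic law, although the dual limit can follow any Bernoulli convolution. For general convex regularizers, every compactly supported law occurs exactly, already for parallel MRI with two coils, whereas a Gaussian law never occurs with data terms that are bounded below. For least-squares data we bound the spread of the limit independently of the regularizer, with the optimal order in the primal step size.

## 1 Introduction

Variational models in imaging and learning commonly take the form

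$$\min_{x\in X}\ \sum_{i=1}^n f_i(A_ix)+g(x),\tag{1}$$

with convex functionals $f_i,g$ and linear maps $A_i:X\to Y_i$ between finite-dimensional real Hilbert spaces. In parallel MRI, $f_i$ is a least-squares fit to the data of coil $i$, and $A_i=SFC_i$ combines a coil sensitivity, the Fourier transform and a subsampling. The associated saddle point problem is

$$\min_x\max_y\ \sum_{i=1}^n\big(\langle A_ix,y_i\rangle-f_i^*(y_i)\big)+g(x).\tag{2}$$

SPDHG, due to Chambolle et al. [6], solves (2) by updating one random block $y_i$ per iteration. Alacaoglu et al. [2] and Gutiérrez, Delplancke & Ehrhardt [9] proved that it converges almost surely to a saddle point without strong convexity. In that setting the solution need not be unique, so two runs with the same data and the same starting point may converge to different images.

Our question is which probability laws the limit can have. To our knowledge it has not been studied before. The answer depends on the regularizer. With least-squares data, the law is a single atom if $g$ is quadratic, and is purely atomic if $g$ is piecewise linear-quadratic. If $g$ is only convex, it can be any law of compact support.

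Section 3 states the results, Section 4 reduces the main one to four propositions, and Section 5 contains the proofs. Earlier work is discussed in Section 6, and Section 7 analyzes three small examples.

## 2 Algorithm

Let $j^0,j^1,\dots$ be independent indices with $\mathbb P(j^k=i)=p_i>0$. Write $Ax=(A_ix)_i$ and $Q=\operatorname{diag}(p_i^{-1})$. We use SPDHG as initialized in [9].

**Algorithm 1 (SPDHG).** Given $\tau,\sigma_i>0$ and $x^0$, put $y^{-1}=y^0=0$. For $k\ge0$,

$$\begin{aligned}
\bar z^k&=A^Ty^k+A^TQ(y^k-y^{k-1}),\\
x^{k+1}&=\operatorname{prox}_{\tau g}(x^k-\tau\bar z^k),\\
y_i^{k+1}&=\begin{cases}\operatorname{prox}_{\sigma_if_i^*}(y_i^k+\sigma_iA_ix^{k+1})&\text{if }i=j^k,\\ y_i^k&\text{otherwise.}\end{cases}
\end{aligned}$$

The primal step is equivalent to

$$q^{k+1}:=\tau^{-1}(x^k-x^{k+1})-\bar z^k\in\partial g(x^{k+1}).\tag{3}$$

We speak of *least-squares data* when $f_i=\frac12\|\cdot-b_i\|^2$. The selected block is then updated by

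$$y_i^{k+1}=y_i^k+\theta_i(A_ix^{k+1}-b_i-y_i^k),\qquad\theta_i=\frac{\sigma_i}{1+\sigma_i}.\tag{4}$$

## 3 Main Results

**Assumption 2.** The functionals $f_i,g$ are proper, convex and lower semicontinuous, problem (2) has a saddle point, and $\tau\sigma_i\|A_i\|^2<p_i$ for all $i$.

The saddle points form a product $\hat X\times\hat Y$ of closed convex sets. Under Assumption 2, $(x^k,y^k)$ converges almost surely to a random point $(x^\infty,y^\infty)$ of this product [2, 9].

A functional is *piecewise linear-quadratic* (PLQ) if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. This class covers linear and quadratic programs, the LASSO, support vector machines and real anisotropic total variation.

**Theorem 3 (Law of the limit).**

i) *Under Assumption 2, let every $f_i$ be bounded below. If $\hat X$ is affine, then $x^\infty$ is deterministic. In any case, the closed convex hull of the support of $x^\infty$ contains no line. In particular, $x^\infty$ is never a nonconstant Gaussian vector.*

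ii) *Under Assumption 2, if $g$ and all $f_i$ are PLQ, then the law of $x^\infty$ is purely atomic.*

iii) *For every $m\ge1$ there are operators $A_1,A_2$ on $X=\mathbb R^m\times\mathbb R^{8m+13}$, least-squares data, step sizes, a starting point and a vector $\hat\zeta$ with the following property for $p_1=p_2=\frac12$. For every Borel probability measure $\nu$ on $[0,1]^m$ there is a regularizer $g$ such that Assumption 2 holds and $x^\infty=(\xi,\hat\zeta)$, where $\xi$ has law $\nu$.*

By translation and dilation, iii) gives every compactly supported law on $\mathbb R^m$. At the end of Section 5.4 we realize it with MRI operators $SFC_i$. Part ii) needs no strict complementarity or other nondegeneracy condition.

Although the regularizer can give the law an arbitrary shape, it cannot give it an arbitrary size. Write $\operatorname{Var}(x)=\mathbb E\|x-\mathbb Ex\|^2$.

**Theorem 4 (Spread of the limit).** *Let Assumption 2 hold with least-squares data, $p_i=1/n$ and $\sigma_i=\sigma$. Put $L^2=n\max_i\|A_i\|^2$ and $R^2=\|x^0-\hat x\|^2+\frac{n\tau}\sigma\|\hat y\|^2$, where $(\hat x,\hat y)$ is any saddle point. Then*

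$$\operatorname{Var}(x^\infty)^{1/2}\le10\,n^{3/2}\,\tau L\Big(1+\frac1\sigma\Big)\Big(\|Ax^0-b\|+\frac{LR}{\sqrt{1-\tau\sigma L^2}}\Big).$$

The standard deviation is thus $O(\tau)$ as $\tau\to0$, both for fixed $\sigma$ and for a fixed product $\tau\sigma$, as in the step size search of [9]. Example 1 attains this order for fixed $\sigma$.

## 4 Sketch of the Proof

The first two parts of Theorem 3 follow from pathwise statements. The iterates cannot retreat along an unbounded direction of $\hat X$, and on PLQ problems their limit can be read off from a finite iterate.

**Proposition 5.** *In the setting of Theorem 3 i), fix $\hat y\in\hat Y$ and let $a=x^0-\tau A^TQ\hat y$. Then $\langle v,x^k-a\rangle\ge0$ for all $k\ge1$ and every recession direction $v$ of $\hat X$.*

**Proposition 6.** *In the setting of Theorem 3 ii), $\hat X$ is a polyhedron. Almost surely it has a face such that, for all large $k$, the projection of $x^k$ onto the affine hull of that face is $x^\infty$.*

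For the third part we index iterates by words $w$ in the letters $1,2$. If $w=j^0\cdots j^{k-1}$, we write $x_w=x^{k+1}$, $y_w=y^k$ and $\bar z_w=\bar z^k$. Deleting the last letter of $w$ gives $w^-$. For the empty word, $x_{w^-}$ means $x^0$.

Every word is uniquely $w=1^Jv$, where $v$ is empty or begins with $2$. We call the length $\ell$ of $v$ the *age* of $w$, and $(J,\ell)$ its *type*. Let $M=m+1$. A family of points $\xi_w\in[0,1]^m$ is a *sampler* if $\xi_w=0$ at age zero and, at every positive age,

$$\|\xi_w-\xi_{w^-}\|\le2\sqrt m\;2^{-\ell/M}.\tag{5}$$

**Proposition 7.** *Every Borel probability measure on $[0,1]^m$ is the law of the limit of a sampler along a sequence of independent fair letters.*

**Proposition 8.** *There are operators, least-squares data, step sizes, $x^0$ and $\hat\zeta\in\mathbb R^{8m+13}$, depending only on $m$, with the following property for $p_1=p_2=\frac12$. For every sampler there is a regularizer $g$ for which Assumption 2 holds, $x_w=(\xi_w,\zeta_w)$ for all words $w$, and $\zeta_w\to\hat\zeta$ along almost every sequence of letters.*

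It matters that (5) involves the age rather than the length of $w$. Otherwise the limit would be a continuous function of the letters, which already rules out the law $\frac13\delta_0+\frac23\delta_1$.

*Proof of Theorem 3.* If $\hat X$ contains a line with direction $v$, Proposition 5 applied to $\pm v$ gives $\langle v,x^\infty\rangle=\langle v,a\rangle$. For affine $\hat X$ this identifies $x^\infty$ as the projection of $a$ onto $\hat X$. In general, the closed convex hull of the support lies in $\hat X$. If it contained a line with direction $v$, then $\langle v,\cdot\rangle$ would be constant on that line, which is impossible. This proves i).

Each $x^k$ takes finitely many values and a polyhedron has finitely many faces. Proposition 6 therefore confines $x^\infty$ to a deterministic countable set, which proves ii). Part iii) combines Propositions 7 and 8. ∎

## 5 Proofs

### 5.1 Proof of Proposition 5

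Let $\hat x\in\hat X$. For all $s\ge0$, the pair $(\hat x+sv,\hat y)$ is a saddle point. Hence

$$\langle q^{k+1}+A^T\hat y,\ x^{k+1}-\hat x-sv\rangle\ge0,\qquad f_i^*(y_i^k)\ge f_i^*(\hat y_i)+\langle A_i(\hat x+sv),y_i^k-\hat y_i\rangle.$$

The value $f_i^*(y_i^k)$ is finite even before block $i$ is first updated, because $f_i^*(0)=-\inf f_i$. Letting $s\to\infty$ gives

$$\langle v,q^{k+1}+A^T\hat y\rangle\le0,\qquad\langle A_iv,y_i^k-\hat y_i\rangle\le0.$$

Summing (3), we obtain

$$x^N-a=-\tau\sum_{k=0}^{N-1}\big[(q^{k+1}+A^T\hat y)+A^T(y^k-\hat y)\big]-\tau A^TQ(y^{N-1}-\hat y).$$

Every term on the right has a nonnegative inner product with $v$. ∎

### 5.2 Proof of Proposition 6

We use three facts about a proper convex PLQ functional: its conjugate is PLQ, its subdifferentials are polyhedra, and the graph of its subdifferential is a finite union of polyhedra ([14], 11.14, 10.21 and 12.30).

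**Lemma 9.** *Let $h$ be proper, convex and PLQ, and let $q\in\partial h(u)$. The pair $(u,q)$ has a neighbourhood $\mathcal U$ in the graph of $\partial h$ such that $\langle v,q'-q\rangle=0$ for all $(u',q')\in\mathcal U$ and all $v$ with $q\in\partial h(u+v)\cap\partial h(u-v)$.*

*Proof.* Choose $\mathcal U$ to meet only those polyhedra of the graph that contain $(u,q)$. The segment from $(u,q)$ to $(u',q')$ then lies in the graph. Monotonicity gives $\langle t(u'-u)\mp v,\,t(q'-q)\rangle\ge0$ for $0<t\le1$. Divide by $t$ and let $t\to0$. ∎

*Proof of Proposition 6.* The set

$$\hat X=\partial g^*(-A^T\hat y)\cap\bigcap_iA_i^{-1}\partial f_i^*(\hat y_i)$$

is a polyhedron. Fix a realization that converges to a saddle point and updates every block infinitely often. Let $V$ be the direction space of the face of $\hat X$ whose relative interior contains $x^\infty$. Then $(x^\infty\pm v,y^\infty)$ are saddle points for all small $v\in V$.

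By (3), $(x^k,q^k)\to(x^\infty,-A^Ty^\infty)$. Lemma 9 for $g$ shows that $q^k+A^Ty^\infty\perp V$ for all large $k$.

At an update of block $i$ we have

$$y_i^{k+1}\in\partial f_i\big(A_ix^{k+1}-\sigma_i^{-1}(y_i^{k+1}-y_i^k)\big),$$

and the argument of $\partial f_i$ tends to $A_ix^\infty$. Lemma 9 for $f_i$, with directions $A_iv$, shows that $A_i^T(y_i^k-y_i^\infty)\perp V$ for all large $k$.

Substituting both relations in (3) gives $x^{k+1}-x^k\perp V$ for all large $k$. Therefore $x^\infty-x^k\perp V$ for these $k$, as claimed. ∎

### 5.3 Proof of Proposition 7

We first extract half of a given probability measure $\mu$ on $[0,1]^m$. Use the nested partitions into dyadic cubes $B$ of side $2^{-i}$, and let $s_i=2^{-Mi}$. We construct weights $\pi(B)$, additive under subdivision, such that

$$\pi([0,1]^m)=1,\qquad\pi(B)\in s_i\mathbb N_0,\qquad\pi(B)\le(2\mu(B)-s_i)_+.$$

These conditions hold for $i=0$. Suppose $\pi(B)>0$ has been chosen. The largest admissible weight of a child $B'$ is at least $2\mu(B')-2s_{i+1}$. Over the $2^m$ children these bounds sum to

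$$2\mu(B)-2^{m+1}s_{i+1}=2\mu(B)-s_i\ge\pi(B).$$

So $\pi(B)$ can be split admissibly among the children. Children of a cube of weight zero receive weight zero.

Assign $\pi(B)/s_i$ words of length $Mi$ to each cube $B$ of generation $i$, so that extensions of a word go to subcubes. Along an infinite sequence of letters, the lower corners of the assigned cubes converge. Let $\mu'$ be the law of this limit for fair letters. For continuous $\varphi\ge0$,

$$\int\varphi\,d\mu'=\lim_{i\to\infty}\sum_B\pi(B)\,\varphi(\text{corner of }B)\le2\int\varphi\,d\mu.$$

Hence $2\mu-\mu'$ is again a probability measure.

Set $\mu_0=\nu$ and $\mu_{J+1}=2\mu_J-\mu_J'$. Then $\nu=\sum_{J\ge0}2^{-J-1}\mu_J'$. For $w=1^J2u$, let $\xi_w$ be the corner that the construction for $\mu_J$ assigns to the first $M\lfloor|u|/M\rfloor$ letters of $u$. This point changes only at ages $\ell=1+Mi$ with $i\ge1$, and then by at most $\sqrt m\,2^{-i}$, so (5) holds.

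Finally, the first letter $2$ is preceded by exactly $J$ letters with probability $2^{-J-1}$, and the letters after it are independent and fair. The limit therefore has law $\nu$. ∎

### 5.4 Proof of Proposition 8

We take $\tau=1$, prescribe all the iterates, and then fit a regularizer to them. Any assignment $w\mapsto x_w$ determines $y_w$ and $\bar z_w$ through (4). It thus determines $q_w=x_{w^-}-x_w-\bar z_w$. The next lemma is the classical criterion for convex interpolation (see [15]).

**Lemma 10.** *Suppose there are numbers $\gamma_w$ such that, for all words $w,w'$,*

$$D(w',w):=\gamma_{w'}-\gamma_w-\langle q_w,x_{w'}-x_w\rangle\ge0.$$

*Then $g=\sup_w\big(\gamma_w+\langle q_w,\cdot-x_w\rangle\big)$ is proper, convex and lower semicontinuous, and Algorithm 1 generates the prescribed iterates.*

*Proof.* The hypothesis gives $g(x_w)=\gamma_w$, and hence $q_w\in\partial g(x_w)$. Apply (3) inductively. ∎

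**Parameters.** Put

$$\alpha=2^{-1/(8M)},\quad\rho=\alpha^2,\qquad\sigma_1=\tfrac12,\quad a_1^2=\tfrac12,\qquad\sigma_2=\alpha^{-1}-1,\quad a_2^2=\frac2{5(1-\alpha)}.$$

Then $\alpha>0.957$, $\sigma_2<0.05$, $\theta_1=\frac13$ and $\theta_2=1-\alpha$.

We say that block $i$ *reads* a coordinate $u$ with target $\bar u$ if $a_i(u-\bar u)$ is a component of $A_ix-b_i$. All components will have this form, and no coordinate will be read twice. Thus $\|A_i\|=a_i$. The step size condition holds, since $\sigma_1a_1^2=\frac14$ and $\sigma_2a_2^2=\frac2{5\alpha}<\frac12$.

Let $z_w$ be the $u$-coordinate of $A^Ty_w$. Using the same notation for the $u$-coordinate of $\bar z_w$, (4) gives, for words ending in $i$,

$$\begin{aligned}z_w&=(1-\theta_i)z_{w^-}+\theta_ia_i^2(u_{w^-}-\bar u),\\ \bar z_w&=(1-3\theta_i)z_{w^-}+3\theta_ia_i^2(u_{w^-}-\bar u).\end{aligned}\tag{6}$$

For the other last letter, $\bar z_w=z_w=z_{w^-}$. On coordinates that are not read, $\bar z_w=0$.

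We use four groups of coordinates. The *clocks* distinguish types, the *detector* distinguishes last letters, the *memory* distinguishes earlier letters, and the *output* is the sampler. Each group has its own $q_w,\gamma_w$ and $D$, and the total $D$ is the sum of the four. Below, $\ell$ and $\ell'$ are the ages of $w$ and $w'$, and $c,C>0$ depend only on $m$.

**Step 1: the clocks.** For each $\kappa\in\{0,1\}$ take two coordinates $(t,h)$, both with initial value $1-\kappa$. Block 2 reads $t$ with target $-15/2$. For a word of type $(J,\ell)$ let $T=1+\kappa J$, and prescribe

$$t_w=h_w=T\quad(\ell=0),\qquad t_w=0,\quad h_w=\alpha(h_{w^-}+\kappa)\quad(\ell\ge1).$$

Set $\gamma_w=G(t_w,h_w)$, where $G(t,h)=\frac{\sigma_2}2(h-t)^2-\kappa(t+h)$. Substitution shows that

$$q_w=\nabla G(t_w,h_w)-(N_w,0),\qquad N_w=\begin{cases}0&\ell=0,\\ \bar z_w-t_{w^-}-\sigma_2h_w-\kappa&\ell\ge1.\end{cases}$$

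We claim that $N_w\ge1$ for $\ell\ge1$. Since $h_w=\alpha^\ell T+\kappa(\alpha+\dots+\alpha^\ell)$, we have

$$\sigma_2h_w+\kappa\le\sigma_2\alpha^\ell T+2.$$

At a letter $2$, (6) reads

$$z_w=\alpha z_{w^-}+\tfrac25t_{w^-}+3,\qquad\bar z_w=(3\alpha-2)z_{w^-}+\tfrac65t_{w^-}+9.$$

By induction, $z_w\ge\frac25\alpha^{\ell-1}T+3$ for $\ell\ge1$. If $\ell=1$, then $\bar z_w-t_{w^-}=\frac15T+9$. If $\ell\ge2$, then $t_{w^-}=0$ and $\bar z_w\ge\frac13\alpha^\ell T+3$ for either last letter. The claim follows.

Each clock therefore contributes

$$\tfrac{\sigma_2}2\big((h_{w'}-t_{w'})-(h_w-t_w)\big)^2+N_wt_{w'}\ge0$$

to $D$. Suppose that $\ell\ge1$ and the types differ. If $\ell'=0$, the last term is at least $1$. If $1\le\ell'\ne\ell$, the clock $\kappa=0$ contributes $\frac{\sigma_2}2(\alpha^\ell-\alpha^{\ell'})^2$. If $\ell'=\ell$, the clock $\kappa=1$ contributes at least $\frac{\sigma_2}2\alpha^{2\ell}$. Thus

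$$D_{\rm clock}\ge c\rho^{\min(\ell,\ell')}\qquad\text{for different types with }\ell\ge1.\tag{7}$$

**Step 2: the detector.** Block 1 reads one coordinate $r$, whose initial value and target are $1$. Let $\varepsilon_w=1$ if $\ell\ge2$ and $w$ ends in $1$, and let $\varepsilon_w=0$ otherwise. Prescribe

$$r_w=\rho^\ell(1+\delta\varepsilon_w),\qquad\delta=\frac{1-\rho}{10}.$$

By (6), $1+2z_w$ is a convex combination of $1$ and the values of $r$ at proper prefixes of $w$. At a letter $1$ we have $1+2\bar z_w=r_{w^-}$. In particular $|q_w|\le C$, and $q_w=0$ at age zero. For $\ell\ge2$ we obtain

$$1+2\bar z_w\le(1+\delta)\rho^{\ell-1}\ \text{ if }\varepsilon_w=1,\qquad1+2\bar z_w\ge\rho^{\ell-2}\ \text{ if }\varepsilon_w=0.$$

Moreover, $r_{w^-}-r_w$ differs from $\rho^{\ell-1}-\rho^\ell$ by at most $\delta\rho^{\ell-1}$. With

$$\vartheta_\ell=\rho^{\ell-1}-\rho^\ell+\tfrac12-\tfrac14(\rho^{\ell-1}+\rho^{\ell-2})\in[0,1],$$

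it follows that

$$(2\varepsilon_w-1)(q_w-\vartheta_\ell)\ge\tfrac14(1-\rho)\rho^{\ell-2}-\tfrac32\delta\rho^{\ell-1}\ge\delta\rho^\ell.$$

Set $\gamma_w=\vartheta_\ell r_w$ for $\ell\ge2$, and $\gamma_w=0$ otherwise. For words of the same type with $\ell\ge2$,

$$D_{\rm det}=(q_w-\vartheta_\ell)(r_w-r_{w'})\ge\delta^2\rho^{2\ell}\,|\varepsilon_w-\varepsilon_{w'}|.\tag{8}$$

For arbitrary words, $|D_{\rm det}|\le C\rho^{\min(\ell,\ell')}$.

**Step 3: the memory.** Take $s\in\mathbb R^{8M}$, not read and initially zero. Index the unit vectors $e_i$ modulo $8M$. Writing $\varepsilon_i$ for the value of $\varepsilon$ at the prefix of $w$ of age $i$, prescribe

$$s_w=\rho^\ell\sum_{i=2}^\ell\varepsilon_i\rho^ie_i.$$

With $\eta=\rho^{-1}-1$, this gives $q_w=\eta s_w-\varepsilon_w\rho^{2\ell-1}e_\ell$. Set $\gamma_w=\|q_w\|^2/(2\eta)$. Since $\|s_w\|,\|q_w\|\le C\rho^\ell$, we always have $|D_{\rm mem}|\le C\rho^{2\min(\ell,\ell')}$.

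Suppose $w\ne w'$ have the same type and the same last letter. Then $q_{w'}-q_w=\eta(s_{w'}-s_w)$. Let $i$ be the first age at which the words differ. Because $\rho^{8M}=\frac14$, the $e_i$-coordinates of $s_w$ and $s_{w'}$ differ by at least $\frac23\rho^{\ell+i}$. Hence

$$D_{\rm mem}=\tfrac\eta2\|s_{w'}-s_w\|^2\ge c\rho^{4\ell}.\tag{9}$$

**Step 4: the output.** The last group is $\xi_w$, not read and initially zero, with $\gamma_w=0$. Since $\rho^4=2^{-1/M}$, (5) gives $|D_{\rm out}|\le2m\rho^{4\ell}$ for all pairs of words.

**Step 5: assembly.** We may multiply the positions, initial values and targets of a group by $\lambda$, and its $\gamma_w$ by $\lambda^2$. This multiplies its $D$ by $\lambda^2$ and leaves the operators unchanged. Scale the memory, the detector and the clocks by $\lambda_1,\lambda_2,\lambda_3$, chosen in this order. For $w\ne w'$ there are four cases.

1. *The age of $w$ is zero.* Outside the clocks, $q_w=0$, $\gamma_w=0$ and $\gamma_{w'}\ge0$. All four contributions are nonnegative.
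2. *Same type and same last letter.* Here $\ell\ge2$, since a type of smaller age contains only one word. The clocks and the detector contribute nonnegatively. For large $\lambda_1$, (9) dominates the output.
3. *Same type and different last letters.* For large $\lambda_2$, (8) dominates the memory and the output.
4. *Different types and $\ell\ge1$.* For large $\lambda_3$, (7) dominates the other three groups.

The scales depend only on $m$. Lemma 10 now provides $g$. The number of auxiliary coordinates is $4+1+8M=8m+13$.

Along any sequence containing both letters infinitely often, $\xi_w$ converges by (5). Before scaling, $t,r,s$ tend to zero and $h$ tends to $\kappa/\sigma_2$. These limits define $\hat\zeta$. By (4), $y_i^k\to A_ix^\infty-b_i$, so $\bar z^k\to A^Ty^\infty$. Passing to the limit in (3) shows that $(x^\infty,y^\infty)$ is a saddle point. Thus Assumption 2 holds. ∎

**Realization in parallel MRI.** Take images in $\mathbb C^d$ with $d=9m+14$. Let $F$ be the unitary Fourier transform and let $S$ keep the frequencies $0$ and $1$. Choose the coil sensitivities $c_1(l)=a_1$ and $c_2(l)=a_2e^{-4\pi\mathrm il/d}$. Coil 1 then measures the Fourier coefficients $0,1$ of the image, and coil 2 measures the coefficients $2,3$.

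Place $r$ at frequency $0$, the two coordinates $t$ at frequencies $2,3$, and the other coordinates at frequencies $4,\dots,d-1$. Give frequency $1$ the datum zero, and put $g=\infty$ unless that coefficient vanishes and all coefficients are real. The iteration is unchanged. So $m$ unmeasured Fourier coefficients of the reconstruction have joint law $\nu$, and all the others are deterministic.

### 5.5 Proof of Theorem 4

Let $\theta=\sigma/(1+\sigma)$, let $P_k$ be the projection onto block $j^k$, and let $\mathbb E_k$ denote expectation given $j^0,\dots,j^{k-1}$. With $\tilde x^0=x^0$, the algorithm can be written as

$$\begin{aligned}x^{k+1}&=\operatorname{prox}_{\tau g}(\tilde x^k-\tau A^Ty^k),&d^k&=\theta(Ax^{k+1}-b-y^k),\\ \tilde x^{k+1}&=x^{k+1}-n\tau A^TP_kd^k,&y^{k+1}&=y^k+P_kd^k.\end{aligned}$$

We call $(\tilde x^k,y^k)$ the state, and use the norm $\|(x,y)\|_*^2=\|x\|^2+\frac{n\tau}\sigma\|y\|^2$. Note that $\|A\|\le L$ and that, for fixed $e$,

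$$\mathbb E\|nA^TP_ke\|^2\le L^2\|e\|^2,\qquad\mathbb E\|(I-\theta P_k)e\|^2\le\Big(1-\frac\theta{2n}\Big)^2\|e\|^2.\tag{10}$$

The following is the usual descent inequality (compare [2, 7]), written for two runs.

**Lemma 11.** *Let $\Delta$ denote the difference between two runs with the same indices and arbitrary initial states. Then*

$$\mathbb E_k\|\Delta(\tilde x^{k+1},y^{k+1})\|_*^2\le\|\Delta(\tilde x^k,y^k)\|_*^2-\|\Delta(\tilde x^k-x^{k+1})\|^2-\frac\tau\sigma(1-\tau\sigma L^2)\|\Delta d^k\|^2.$$

*Proof.* Write $\tilde x,x,y,d$ for the differences of $\tilde x^k,x^{k+1},y^k,d^k$. Monotonicity of $\partial g$, the first bound in (10) and the identity $d=\sigma(Ax-y-d)$ give, respectively,

$$\begin{aligned}\|x\|^2&\le\|\tilde x\|^2-\|\tilde x-x\|^2-2\tau\langle Ax,y\rangle,\\ \mathbb E_k\|\Delta\tilde x^{k+1}\|^2&\le\|x\|^2-2\tau\langle Ax,d\rangle+\tau^2L^2\|d\|^2,\\ \tfrac{n\tau}\sigma\mathbb E_k\|\Delta y^{k+1}\|^2&\le\tfrac{n\tau}\sigma\|y\|^2+2\tau\langle Ax,y+d\rangle-\tfrac\tau\sigma\|d\|^2.\end{aligned}$$

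Add the three inequalities. ∎

*Proof of Theorem 4.* We first bound the dual increments. Sum Lemma 11 with the second run resting at $(\hat x,\hat y)$. Together with $\mathbb E\|\tilde x^{k+1}-x^{k+1}\|^2\le\tau^2L^2\,\mathbb E\|d^k\|^2$ and the Cauchy–Schwarz inequality, this yields

$$\sum_k\mathbb E\|x^{k+1}-x^k\|^2\le\frac{R^2}{1-\tau\sigma L^2}.$$

Next, $d^0=\theta(Ax^0-b)+\theta A(x^1-x^0)$ and $d^{k+1}=(I-\theta P_k)d^k+\theta A(x^{k+2}-x^{k+1})$. By (10) and Young's convolution inequality,

$$\Big(\sum_k\mathbb E\|d^k\|^2\Big)^{1/2}\le2n\Big(\|Ax^0-b\|+\frac{LR}{\sqrt{1-\tau\sigma L^2}}\Big).\tag{11}$$

Let $\Phi_N(x,y)$ be the mean of $\tilde x^N$ for the run with initial state $(x,y)$. We claim that

$$\|\Phi_N(x,y)-\Phi_N(x',y')\|\le\|x-x'\|+\frac{4n\tau L}\theta\|y-y'\|.\tag{12}$$

Put $e^0=y-y'$ and $e^{k+1}=(I-\theta P_k)e^k$. For the run from $(x,y)$, the sequence $(\tilde x^k,y^k-e^k)$ starts at $(x,y')$. It follows the algorithm, except that $-\tau A^Te^k$ is added to its first component before step $k$, and $n\tau\theta A^TP_ke^k$ is added after it.

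By (10), each perturbation has root mean square at most $\tau L(1-\frac\theta{2n})^k\|e^0\|$. By Lemma 11, an exact step does not increase the root mean square distance to the run from $(x',y')$. Summing the perturbations proves (12).

Now decompose $\tilde x^N-\mathbb E\tilde x^N$ into martingale differences. The point $(x^{k+1},y^k)$ is known before $j^k$ is drawn, so

$$\begin{aligned}\operatorname{Var}(\tilde x^N)&\le\sum_{k<N}\mathbb E\big\|\Phi_{N-k-1}(\tilde x^{k+1},y^{k+1})-\Phi_{N-k-1}(x^{k+1},y^k)\big\|^2\\ &\le\Big(\frac{5n\tau L}\theta\Big)^2\sum_k\mathbb E\|P_kd^k\|^2=\frac{25n\tau^2L^2}{\theta^2}\sum_k\mathbb E\|d^k\|^2.\end{aligned}$$

Insert (11). Since $\tilde x^N\to x^\infty$ almost surely, Fatou's lemma applied to the difference of two independent runs completes the proof. ∎

## 6 Relation to Other Work

### 6.1 Alacaoglu et al. (2019) and Gutiérrez et al. (2020)

The existence of the limit is proved in [2, 9]. It was later extended to arbitrary samplings and Hilbert spaces [10], and to adaptive step sizes [5]. Under metric subregularity, [2] also gives a linear rate for the distance to the solution set. These results locate the limit in that set, while Theorems 3 and 4 describe its distribution within it. The state and norm of Section 5.5 follow Condat & Richtárik [7].

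Example 1 below shows that the iterates need not obey a deterministic bound. The bound by the initial energy in Section 5.1 of [9] should therefore be read in expectation. The convergence theorem itself, also proved in [2], stands.

### 6.2 Gower & Richtárik (2015) and Lu & Yang (2023)

For consistent linear systems, randomized methods of Kaczmarz type converge to a projection of the starting point [8]. The affine case of Theorem 3 i) is the counterpart for SPDHG. Proposition 6 is related to finite identification of active variables, which Lu & Yang [12] prove without nondegeneracy for deterministic PDHG on linear programs. In the stochastic setting the primal and dual variables behave differently: Example 3 shows that Proposition 6 has no dual analogue.

### 6.3 Knuth & Yao (1976) and Bolte & Pauwels (2022)

Generating a law from fair bits by splitting masses dyadically is an idea of Knuth & Yao [11]. Proposition 7 is a multiscale version with the uniform increments (5). Prescribing a trajectory and then interpolating a convex function is the method of performance estimation [15] and of the counterexamples of Bolte & Pauwels [3]. Here one function in a fixed dimension has to fit an entire infinite tree of trajectories, which is the purpose of Steps 1–3 in Section 5.4.

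### 6.4 Camuto et al. (2021) and Ahn et al. (2022)

Fractal laws arise as stationary distributions of stochastic gradient methods with constant step size [4], where the iterates keep moving. The laws studied here belong to exact minimizers. Ahn et al. [1] bound the discrepancy between runs of first-order methods with inexact oracles at a given accuracy. Theorem 4 addresses the same concern for the limit of SPDHG.

## 7 Examples

All three examples have $n=2$ and $p_i=\frac12$. In the first two, $\sigma_i=\frac12$, $A_1=0$, $b_1=0$, and block 2 has the least-squares term $\frac12(s-\bar s)^2$, where $x=(\xi,s)\in\mathbb R^2$. A draw of block 2 replaces the dual value $z$ by $\frac23z+\frac13(s-\bar s)$ and gives $\bar z=s-\bar s$. A draw of block 1 gives $\bar z=z$.

**Example 1 (Infinitely many atoms).** Let $g=-2s$ on $\{0\le s\le\xi\}$ and $g=\infty$ elsewhere. Take $\bar s=-6$, $\tau<1$ and $x^0=0$. Then $\hat X=[0,\infty)\times\{0\}$.

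If block 2 is first drawn at iteration $J$, then $x^{J+1}=(J+1)\tau(1,1)$. From then on $\bar z\ge2$, so $s$ does not increase and $\xi$ stays fixed. Hence

$$\mathbb P\big(x^\infty=(l\tau,0)\big)=2^{-l},\qquad l=1,2,\dots$$

The support is unbounded and the standard deviation is $\sqrt2\,\tau$. The order in $\tau$ of Theorem 4 is therefore optimal.

**Example 2 (One Euclidean norm removes all atoms).** Let $g(x)=\|x\|-\xi$, $\bar s=0$, $\tau=\frac12$ and $x^0=(2,1)$. Again $\hat X=[0,\infty)\times\{0\}$. If $\phi$ is the polar angle of the new iterate, the primal step is

$$\xi^+=\xi+\tau(1-\cos\phi),\qquad s^+=s-\tau\bar z-\tau\sin\phi.$$

Since $s^+=0$ exactly when $s=\tau\bar z$, the quantity $E=s^2+z^2$ never vanishes. It tends to zero almost surely.

Suppose $\xi^\infty=a$ with positive probability. On that event, consider a late iterate $(\xi,s)=x^{k+1}$ with $z=y_2^k$. Apply Lemma 11 from the next state onwards, with the solution $(\xi-1,0)$. Fatou's lemma gives $\mathbb E_k(\xi^\infty-\xi+1)^2\le1+CE$ for an absolute constant $C$. As $\xi^\infty\ge\xi$, it follows that $\xi^\infty-\xi\le CE$ with conditional probability at least $\frac12$.

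On the other hand, one of the two possible draws leads to values with $|z_0|\ge\sqrt E/6$ and $|s_0|\le2\sqrt E$. Follow it by $N$ draws of block 1. Then

$$N\tau z_0=s_0-s_N-\tau\sum_{i=1}^N\sin\phi_i.$$

For fixed $N$ and small $E$, the last iterate has norm at most $a+1$, so $|s_N|\le(a+1)|\sin\phi_N|$. Thus $(a+2)\sum_i|\sin\phi_i|\ge(N/12-2)\sqrt E$. During these steps $\xi$ gains at least $\frac\tau{2N}\big(\sum_i|\sin\phi_i|\big)^2$. This exceeds $CE$ for a suitable $N$ depending only on $a$.

At all late times, the conditional probability of $\xi^\infty=a$ is therefore at most $1-2^{-N-1}$. This contradicts Lévy's zero-one law, so $x^\infty$ has no atoms. Theorem 3 ii) thus does not extend to functionals built from Euclidean norms, the class that contains isotropic total variation.

**Example 3 (Bernoulli convolutions).** Let $X=\mathbb R$, $A_1=A_2=1$, and let $f_1=f_2$ be the indicator function of $\{0\}$. For $\lambda\in(0,1)$ put

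$$c=\frac1{3(1-\lambda)},\qquad g(x)=\frac12\Big(\frac c\lambda-1\Big)x^2-cx,\qquad\tau=1,\quad\sigma_i=\frac13,\quad x^0=\frac1{3\lambda}.$$

As $c/\lambda\ge\frac43$, this is a strongly convex quadratic program with a repeated constraint. With $z^k=y_1^k+y_2^k$, we have $x^1=1$, $z^{k+1}=z^k+\frac13x^{k+1}$ and $x^{k+2}=\lambda(1-z^k/c)$. Hence $x^{k+1}=\lambda^k$ and

$$3(y_1^\infty-y_2^\infty)=\sum_{k\ge0}\pm\lambda^k,$$

with independent fair signs. This law is a Cantor measure for $\lambda<\frac12$ and is uniform for $\lambda=\frac12$. It has a density for almost every $\lambda>\frac12$, but is singular for $\lambda=(\sqrt5-1)/2$ (see [13]).

## 8 Conclusions

We have described the law of the solution selected by SPDHG. Its primal part is purely atomic for PLQ problems, and can be any compactly supported law for general convex regularizers. For least-squares data, its spread is controlled by the primal step size uniformly over regularizers.

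The regularizers in Theorem 3 iii) are built for the purpose, and we have not determined which laws arise from isotropic total variation itself. For unbounded supports we have a necessary condition, Theorem 3 i), but no full characterization.
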